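\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\gS}{\mathcal S}
\newcommand{\gA}{\mathcal A}
\newcommand{\gP}{\mathcal P}
\newcommand{\gC}{\mathcal C}
\newcommand{\gG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Reg}{Regret}

\title{Three Regret Rates for Online Robust MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An online learner in a robust Markov decision process (MDP) collects data from a nominal model, but each policy it plays is scored against the worst model in an uncertainty set. Existing guarantees are worst-case bounds of order $\sqrt K$ over $K$ episodes, usually under a coverage or structural assumption. We determine how the regret grows on a fixed instance, assuming only that every state can be reached. For every rectangular uncertainty set that can be described with polynomials, exponentials and logarithms, and for almost every instance, the optimal regret is $1$, $K^{1/2}$ or $K^{2/3}$ up to logarithmic factors. We give a criterion that identifies the rate, one algorithm that always attains it, and a matching lower bound. For $(s,a)$-rectangular sets the regret is polylogarithmic. For $s$-rectangular $\ell_1$ sets all three rates occur on open sets of instances, and strict positivity of the nominal kernel rules out exactly the last one.
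\end{abstract}

\section{Introduction}
A policy trained in one environment is often deployed in a slightly different one. Robust MDPs model this by scoring a policy against the worst transition kernel in a set around the nominal kernel \citep{iyengar,nilim,wiesemann}. The set is $(s,a)$-rectangular if the adversary has a separate budget for each state-action pair, and $s$-rectangular if the actions at a state share a budget.

\citet{dong} studied regret minimization for both kinds of set when the learner interacts only with the nominal kernel. They make two remarks in passing. First, they assume that all nominal transition probabilities are positive, and suggest that this may be an artifact of the analysis. Second, they name as a difficulty the fact that optimal policies for $s$-rectangular sets may have to randomize, although the rate they state is $\sqrt K$ for both kinds of set.

Later work found a gap in their regret analysis. It also showed that regret can be linear when a state is unreachable in the nominal model \citep{lu}, and that the worst-case regret for $(s,a)$-rectangular sets is of order $\sqrt K$ when every policy's nominal visits cover its worst-case visits \citep{he}. These results leave out the ordinary sparse model, in which every state is reachable but some policies avoid some states. They also do not address randomization. We therefore ask:
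\begin{center}
\textit{When every state is reachable, do zeros in the nominal kernel,\\ or the need to randomize, change the regret rate of a robust MDP?}
\end{center}

Both do, and we determine when. We attach an exponent $\alpha\in\{0,\frac12,\frac23\}$ to almost every instance. One algorithm has regret $\tilde O(K^\alpha)$ on all these instances, and no algorithm has a smaller exponent on a set of positive measure. The result covers $\ell_p$, KL, $\chi^2$ and Wasserstein sets at once.

Polynomial regret has two sources. The optimal mixture of actions may lie on a ridge of the robust objective whose position must be estimated. It may also depend on a state that no optimal policy visits in the nominal model. Each effect costs $\sqrt K$, and a parameter subject to both costs $K^{2/3}$. Strict positivity removes the second effect, and a strictly convex discrepancy removes the first. Table~\ref{tab} lists the consequences. To our knowledge these are the first instance-wise regret rates for online tabular robust MDPs, and the first separation in $K$ between the two kinds of rectangularity.

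\begin{table}[h]
\centering
\caption{Dependence of the regret on $K$, up to logarithmic factors. Previous bounds are uniform over a class. Ours hold at almost every instance, with instance-dependent constants. In each of our rows, every listed rate occurs on an open set of instances.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
 & Uncertainty set & Requires & Regret\\ \hline
\citet{lu} & $(s,a)$: $\ell_1$ & vanishing minimal value & $\sqrt K$\\
\citet{he} & $(s,a)$: $\ell_1$, KL, $\chi^2$ & bounded visitation ratio & $\sqrt K$\\ \hline
\textbf{Ours} & $(s,a)$: any tame set & reachability & $1$\\
 & $s$: KL, $\chi^2$ & reachability & $1$\\
 & $s$: squared $\ell_2$ & positivity & $1$\\
 & $s$: squared $\ell_2$ & reachability & $1$ or $\sqrt K$\\
 & $s$: $\ell_1$ & positivity & $1$ or $\sqrt K$\\
 & $s$: $\ell_1$ & reachability & $1$, $\sqrt K$ or $K^{2/3}$\\ \hline
\end{tabular}
\end{table}

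\section{Related work}
\paragraph{RL with robust MDP}
The closest works are \citet{dong}, \citet{lu} and \citet{he}. We use the protocol of the first and none of its regret bounds. Square-root bounds for $(s,a)$-rectangular divergence sets are also given by \citet{ghosh} and, for average reward, by \citet{latham}. Sample complexity for $s$-rectangular sets has been studied with a generative model \citep{clavier,li}. Our explicit analysis of $\ell_1$ sets uses the reformulation of the Bellman update due to \citet{ho}. \citet{kumar} derive related closed forms for optimal policies.

\paragraph{Instance-dependent regret}
Non-robust tabular MDPs admit logarithmic regret on each instance \citep{simchowitz}. The exponents $\frac12$ and $\frac23$ are familiar from the classification of partial monitoring games \citep{bartok}. There they are minimax rates, caused by instances that approach a tie as $K$ grows, whereas here they persist at fixed instances. A $\sqrt K$ barrier from estimating the position of a vertex appears in safe linear bandits \citep{gangrade}. Combining a plug-in policy with forced exploration is standard; see for example \citet{broder}. Lower bounds that hold outside a null set of parameters go back to \citet{lecam} and \citet{rissanen}, and our Borel--Cantelli step follows the latter.

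\paragraph{Generic structure in optimization}
After a generic linear perturbation, a semialgebraic objective grows quadratically along a manifold through its minimizer and linearly away from it \citep{bolte,drusvyatskiy}. This is the idea behind our Lemma~\ref{lem:stage}. We prove the version we need directly, because we must also follow the manifold as the model changes. The proof uses the classical flatness of a function along the kernel of a constant-rank Hessian \citep{hartman}.

\section{Robust MDP and uncertainty sets}
\paragraph{Robust Markov decision process}
We absorb the time step into the state. Thus $\gS$ is a disjoint union of finite layers $\gS_1=\{s_0\},\gS_2,\dots,\gS_H$, and $\gA$ is a set of $A$ actions. Taking $a$ at $s\in\gS_h$ gives a Bernoulli reward with mean $r(s,a)\in(0,1)$. If $h<H$, it also gives an independent next state drawn from $P^o(\cdot\mid s,a)\in\Delta(\gS_{h+1})$. An \emph{instance} is $\theta=(r,P^o)$. We assume throughout that each state is reached with positive probability under $P^o$ by some policy. Without this assumption the model is not identifiable. We write $P^o>0$ if every row has full support on the next layer.

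Let $\Theta_G$ be the set of instances whose rows have a given family $G$ of supports. As coordinates we use the mean rewards and, in each row, all positive probabilities but one. This makes $\Theta_G$ an open subset of some $\R^d$, and each coordinate belongs to one pair $(s,a)$. ``Almost every'' refers to Lebesgue measure on each $\Theta_G$ separately, so sparse kernels are not discarded as a null set.

\paragraph{Rectangular uncertainty sets}
At $s\in\gS_h$ with $h<H$, the adversary picks $(P_a)_{a\in\gA}$ from a nonempty compact set $\gP(s)\subseteq\Delta(\gS_{h+1})^{\gA}$. This set is a known function of the unknown rows $P^o_a=P^o(\cdot\mid s,a)$. The main examples come from a radius $\rho>0$ and a lower semicontinuous discrepancy $D$ with values in $[0,\infty]$ and $D(p,p)=0$:
\begin{align*}
\text{$(s,a)$-rectangular ball:}&\quad \gP(s)=\{P: D(P_a,P^o_a)\le\rho\text{ for all }a\},\\
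\text{$s$-rectangular ball:}&\quad \gP(s)=\{P:\textstyle\sum_a D(P_a,P^o_a)\le A\rho\}.
\end{align*}
With $D(p,p')=\|p-p'\|_1$ these are the two sets of \citet{dong}.

\begin{defn}[Tame uncertainty set]
The uncertainty set is \emph{tame} if, for each $s$, the relation ``$P\in\gP(s)$'' between $P$ and $P^o$ can be written as a first-order formula over $\R$ using real constants, $+$, $\times$, $<$ and $\exp$.
\end{defn}
Balls for $\ell_p$, KL, $\chi^2$, Hellinger and Wasserstein discrepancies are tame. We assume tameness throughout.

\paragraph{Robust Bellman equation}
A policy assigns a distribution $\pi(s)\in\Delta(\gA)$ to each state. Its robust value $V^\pi_\theta(s)$ is its least expected return from $s$ over the adversary's choices, and $V^*_\theta=\max_\pi V^\pi_\theta$. Define
\[
T^\theta_s(p,v)=\langle p,r(s,\cdot)\rangle+\min_{P\in\gP(s)}\sum_a p_a\,P_av,
\]
where the second term is absent in the last layer. Backward induction gives
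\[
V^\pi_\theta(s)=T^\theta_s(\pi(s),V^\pi_\theta),\qquad V^*_\theta(s)=\max_{p\in\Delta(\gA)}T^\theta_s(p,V^*_\theta).
\]
These equations define the values for arbitrary real rewards. If $v\le v'+\epsilon$ on the next layer, then $T^\theta_s(p,v)\le T^\theta_s(p,v')+\epsilon$.

\paragraph{Learning protocol and regret}
In episode $k$ the learner picks a policy $\pi_k$, runs it in the nominal model, and observes the trajectory and its rewards. With $\gap_\theta(\pi)=V^*_\theta(s_0)-V^\pi_\theta(s_0)$, the regret is
\[
\Reg_\theta(K)=\E_\theta\sum_{k=1}^K\gap_\theta(\pi_k).
\]
Unless stated otherwise, an algorithm runs indefinitely and is not given $K$.

\section{Algorithm}
We begin with a small example which shows that the right amount of exploration depends on the instance.

\begin{claim}[Polynomial regret at fixed instances]\label{claim}
Consider the $s$-rectangular $\ell_1$ ball with $0<\rho<2/3$, $H=2$, three actions and $\gS_2=\{x_1,x_2,x_3\}$.
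\begin{enumerate}
\item[(a)] Suppose action $a$ leads to $x_a$ with certainty. There is a nonempty open set of rewards such that every algorithm has regret $\tilde\Omega(K^{2/3})$ at almost all of its points.
\item[(b)] There is a nonempty open set of instances with $P^o>0$ such that every algorithm has regret $\tilde\Omega(\sqrt K)$ at almost all of its points.
\end{enumerate}
\end{claim}
The proof is in Appendix~\ref{app:claim}. In (a), let $v_a=V^*(x_a)$. The state $x_3$ is the worst, and the optimal policy plays the three actions in the proportions $v_2-v_3:v_1-v_3:0$. This leaves the adversary indifferent between diverting action 1 and diverting action 2 to $x_3$. An error in $v_3$ causes a loss of the same order, yet $v_3$ can be learned only by playing the suboptimal action 3.

\subsection{The regret exponent}
Write $\nabla_s$ for the gradient in the rewards $r(s,\cdot)$, and $\partial_j$ for the derivative in coordinate $j$. Where the derivatives exist, put
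\[
\pi_\theta(s)=\nabla_sV^*_\theta(s),\qquad W_\theta(s)=\nabla_s^2V^*_\theta(s),\qquad q_\theta(s)=\langle\nabla_sV^*_\theta(s_0),\one\rangle\ge0,
\]
and let $\Pi_\theta(s)$ be the orthogonal projection onto $\ker W_\theta(s)$. The value $V^*_\theta(s)$ is convex in $r(s,\cdot)$, and every maximizer of $T^\theta_s(\cdot,V^*_\theta)$ is a subgradient. Hence $\pi_\theta(s)$ is the unique maximizer, and $\pi_\theta$ is an optimal policy.

\begin{defn}[Regular instance]\label{def:reg}
An instance is \emph{regular} if it has an open neighborhood in $\Theta_G$ on which, for all $s,a,j$, the function $V^*_\theta(s)$ is $C^3$, the rank of $W_\theta(s)$ is constant, and each of
\[
q_\theta(s),\qquad\pi_\theta(a\mid s),\qquad\partial_j\pi_\theta(s),\qquad\Pi_\theta(s)\,\partial_j\pi_\theta(s)
\]
vanishes either everywhere or nowhere.
\end{defn}
Almost every instance is regular (Lemma~\ref{lem:generic}). At a regular instance we classify the coordinates in two ways.

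\paragraph{The cost of observing a coordinate}
A state is \emph{critical} if $q_\theta(s)>0$, and $\gC$ is the set of critical states. Note that $q_\theta(s_0)=1$. For $\gamma\in[0,1]$ define
\[
\pi^\gamma_\theta(s)=\begin{cases}\pi_\theta(s),&s\in\gC,\\(1-\gamma)\pi_\theta(s)+\gamma\,\mathrm{Unif}(\gA),&s\notin\gC.\end{cases}
\]
A pair $(s,a)$, together with its coordinates, is \emph{free} if $\pi^1_\theta$ visits it with positive probability under $P^o$. Otherwise it is \emph{costly}. Lemmas~\ref{lem:plugin} and~\ref{lem:sep} show that the free pairs are exactly those visited by some optimal policy.

\paragraph{The cost of misestimating a coordinate}
Coordinate $j$ is \emph{sharp} if $\Pi_\theta(s)\partial_j\pi_\theta(s)\ne0$ for some $s\in\gC$. It is \emph{curved} if it is not sharp but $\partial_j\pi_\theta(s)\ne0$ for some $s\in\gC$. Otherwise it is \emph{idle}. We set $m_j=1,2,\infty$ in these three cases. We will show that an error $\delta$ in a non-idle coordinate loses order $|\delta|^{m_j}$ per episode.

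\begin{defn}[Regret exponent]
The exponent $\alpha(\theta)$ is the largest entry of the following table over all coordinates.
\begin{center}\upshape
\begin{tabular}{c|ccc}
 & sharp & curved & idle\\ \hline
free & $1/2$ & $0$ & $0$\\
costly & $2/3$ & $1/2$ & $0$
\end{tabular}
\end{center}
\end{defn}
The entries have a simple explanation. With $n$ samples of coordinate $j$, the total loss from misestimating it is about $Kn^{-m_j/2}$. For a free coordinate we can take $n$ of order $K$. For a costly one we must minimize $n+Kn^{-m_j/2}$.

\subsection{Exploration with an estimated exponent}
The exponent is locally constant, so a coarse estimate of $\theta$ determines it exactly. Algorithm~\ref{alg} uses it to decide how many episodes to spend on exploration. In the other episodes it plays the estimated optimal policy, perturbed at non-critical states so that all free pairs are observed. It is given neither $K$ nor $G$.

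\begin{algorithm}[h]
\caption{Plug-in policy with an estimated exponent}\label{alg}
\begin{algorithmic}
\FOR{epochs $i=1,2,\dots$, where epoch $i$ has $2^i$ episodes}
\STATE Let $\hat\theta_i$ be the empirical rewards and transitions of epoch $i-1$.
\IF{$i=1$, some pair was not visited in epoch $i-1$, or $\hat\theta_i$ is not a regular instance}
\STATE Play the uniform policy for the whole epoch.
\ELSE
\STATE Play the uniform policy for $\min\{2^{i-1},\,i^2+\lceil2^{i\alpha(\hat\theta_i)}\rceil\}$ episodes.
\STATE Play $\pi^{\gamma_i}_{\hat\theta_i}$, with $\gamma_i=i^{-1/H}$, for the rest of the epoch.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}
\subsection{Results under general rectangular uncertainty sets}
\begin{thm}[Upper bound]\label{thm:up}
For every tame uncertainty set and every regular instance $\theta$, hence for almost every instance, Algorithm~\ref{alg} satisfies
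\[
\Reg_\theta(K)=\begin{cases}O(\log^3K),&\alpha(\theta)=0,\\O(\sqrt{K\log K}),&\alpha(\theta)=1/2,\\O(K^{2/3}),&\alpha(\theta)=2/3.\end{cases}
\]
\end{thm}

\begin{thm}[Lower bound]\label{thm:low}
Fix a tame uncertainty set, supports $G$, and any algorithm, which may know $G$. For almost every $\theta\in\Theta_G$ with $\alpha(\theta)>0$,
\[
\Reg_\theta(K)=\Omega\big(K^{\alpha(\theta)}/\log^3K\big)\qquad\text{and}\qquad\limsup_{K\to\infty}\frac{\Reg_\theta(K)}{K^{\alpha(\theta)}}>0.
\]
Moreover, let $U$ be any neighborhood of a regular instance with exponent $\alpha>0$. There is $c>0$ such that $\sup_{\theta\in U}\Reg_\theta(K)\ge cK^\alpha$ for every $K$ and every algorithm, even one that knows $U$ and $K$.
\end{thm}

\begin{rem}
The null set in Theorem~\ref{thm:low} cannot be removed, since an algorithm may always play the optimal policy of one fixed instance. The constants in both theorems depend on the instance, and those of Theorem~\ref{thm:up} can be exponential in $H$. Our upper bounds therefore complement the uniform bounds in Table~\ref{tab} and do not imply them.
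\end{rem}

The proofs are in Appendices~\ref{app:up} and~\ref{app:low}. The main difficulty is that the robust value is neither smooth nor concave in the policy, and optimal policies are not unique. We avoid differentiating in the policy. Acting suboptimally at a state has the same effect as acting optimally after lowering the rewards there. The gap of a policy can thus be read from the optimal value of a nearby instance, and that value is smooth.

\subsection{Results under specific uncertainty sets}
\begin{thm}\label{thm:sets}
The following hold for almost every instance.
\begin{enumerate}
\item[(i)] If every $\gP(s)$ is a product over actions, as for an $(s,a)$-rectangular ball, then $\alpha=0$.
\item[(ii)] For an $s$-rectangular ball, suppose that $P^o>0$, or that $D(p,p')=\infty$ unless $p\ll p'$. Then every costly coordinate is idle, so $\alpha\le1/2$.
\item[(iii)] For an $s$-rectangular ball, suppose that each $D(\cdot,p')$ is convex, and strictly convex where finite. Then no coordinate is sharp, so $\alpha\le1/2$. If the hypothesis of (ii) also holds, then $\alpha=0$.
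\item[(iv)] For the $s$-rectangular $\ell_1$ ball, no coordinate is curved, and $\alpha=0$ if and only if $\pi_\theta(s)$ is uniform on its support at every critical state. In particular $\alpha=0$ if all entries of $P^o$ exceed $A\rho/2$.
\end{enumerate}
\end{thm}

\begin{rem}
This answers our question for the sets of \citet{dong}. In the $(s,a)$-rectangular case, positivity has no effect on the exponent of almost any instance. In the $s$-rectangular case it is not an artifact: the largest exponent is $1/2$ with it and $2/3$ without it. Randomization forces polynomial regret exactly when the optimal weights at some critical state are unequal on their support.
\end{rem}

\begin{rem}
The proof of Theorem~\ref{thm:up} needs $\alpha(\hat\theta_i)$ and $\pi^{\gamma_i}_{\hat\theta_i}$ to be computed correctly only when $\hat\theta_i$ is near $\theta$, so regularity need not be tested. For $\ell_1$ balls, Appendix~\ref{app:sets} gives local rational formulas from which both can be obtained by the chain rule. We make no computational claim for general tame sets.
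\end{rem}

\section{Conclusion and future directions}
We have determined the regret exponent of almost every rectangular robust MDP with reachable states and a tame uncertainty set. It depends on whether the relevant parameters can be observed while acting optimally, and on whether an error in them has a first-order or a second-order effect.

We have not optimized the logarithmic factors or identified the leading constants. Our theorems also say nothing about irregular instances. These form a null set, but they include natural models with exact ties, and it would be interesting to know whether other exponents arise near them.

\appendix
\section*{Conventions for the proofs}
Fix a regular instance $\theta^0$. Let $U^+$ be a closed cube with center $\theta^0$ and half-width $3t_0$, contained in the neighborhood of Definition~\ref{def:reg}. On $U^+$, the critical set, the supports of $\pi_\theta$, the free pairs, the orders $m_j$ and the exponent $\alpha$ are constant. Let $U$ be a concentric closed cube of half-width at most $t_0$. Each lemma that mentions $U$ holds for all sufficiently small $U$.

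Positive constants $c,C$ may depend on $\theta^0$, the cubes and the uncertainty set. They do not depend on $K$, the algorithm, the policy or the points chosen in $U$. The norm $\|\cdot\|$ is Euclidean. The instance $\theta+E_s\xi$ is obtained by adding $\xi\in\R^A$ to $r(s,\cdot)$, and $\one_s=E_s\one$. We write
\[
\ell_\theta(s,p)=V^*_\theta(s)-T^\theta_s(p,V^*_\theta)\in[0,H],\qquad\err(\theta,\theta')=\sum_{j:\,m_j<\infty}|\theta_j-\theta'_j|^{m_j}.
\]
The one-step loss $\ell_\theta(s,\cdot)$ is $H$-Lipschitz for $\|\cdot\|_1$. The lemmas of Appendix~\ref{app:aux} do not depend on the other appendices.

\section{Proof of Theorem \ref{thm:up}}\label{app:up}
\subsection{Good events}
Let $\theta^0$ be the true instance, and define $\gG_i=\{\hat\theta_i\in U\}$.

\begin{lem}[Good event]\label{lem:good}
For all large $i$, we have $\mathbb P(\gG_i^c)\le Ce^{-ci^2}$ and
\[
\E\big[(\hat\theta_{i,j}-\theta^0_j)^2\,\mathbb I\{\gG_{i-1}\cap\gG_i\}\big]\le\begin{cases}Ci2^{-i},&j\text{ free},\\C2^{-i\alpha},&j\text{ costly}.\end{cases}
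\]
\end{lem}
\begin{proof}
Condition on the history before epoch $i-1$. The policies of that epoch are then fixed and its episodes are independent. The number $N$ of visits to a given pair is a sum of independent Bernoulli variables. If $\bar N$ is its mean, the Chernoff bound gives $\mathbb P(N\le\bar N/2)\le e^{-\bar N/8}$. Given which episodes visit the pair, the outcomes observed there are i.i.d.\ from the true law.

By reachability, the uniform policy visits every pair with probability at least $c$. For large $i$ it is played at least $(i-1)^2$ times, so $\bar N\ge ci^2$. Fix $\epsilon>0$. By Hoeffding's inequality, outside an event of probability $Ce^{-ci^2}$, every pair is visited and all empirical means and frequencies are within $\epsilon$ of the truth. A transition of probability zero is never observed. For small $\epsilon$ the empirical supports are therefore $G$, and $\gG_i$ holds.

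On $\gG_{i-1}$, the uniform policy is played at least $2^{(i-1)\alpha}$ times, so $\bar N\ge c2^{i\alpha}$ for every pair. At least $2^{i-2}$ episodes use $\pi^{\gamma}_{\theta'}$ with $\gamma=\gamma_{i-1}$ and $\theta'=\hat\theta_{i-1}\in U$. Since $\pi^\gamma_{\theta'}\ge\gamma\pi^1_{\theta'}$ entrywise, this policy visits each free pair with probability at least $c\gamma^H\ge c/i$. So $\bar N\ge c2^i/i$ for free pairs. Finally, the mean squared error on $\{N\ge1\}$ is at most
\[
\E[\mathbb I\{N\ge1\}/N]\le2/\bar N+e^{-\bar N/8}\le10/\bar N.\qedhere
\]
\end{proof}

\subsection{Regret analysis}
\begin{proof}[Proof of Theorem \ref{thm:up}]
Take $i$ large enough that Lemma~\ref{lem:good} applies to $i-1$ and $i$, and that $\gamma_i\le\bar\gamma$, with $\bar\gamma$ as in Lemma~\ref{lem:plugin} below. The expected regret of epoch $i$ is at most
\[
H2^i\,\mathbb P(\gG_{i-1}^c\cup\gG_i^c)+H(i^2+2^{i\alpha}+1)+C2^i\,\E\big[\err(\theta^0,\hat\theta_i)\,\mathbb I\{\gG_{i-1}\cap\gG_i\}\big].
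\]
The first term is summable in $i$. By Lemma~\ref{lem:good} and Jensen's inequality, a non-idle coordinate contributes to the last term at most a constant times
\begin{center}
\begin{tabular}{c|cc}
 & sharp & curved\\ \hline
free & $\sqrt{i2^i}$ & $i$\\
costly & $2^{i(1-\alpha/2)}$ & $2^{i(1-\alpha)}$
\end{tabular}
\end{center}
A sharp costly coordinate exists only if $\alpha=2/3$. A sharp free or curved costly coordinate exists only if $\alpha\ge1/2$. Hence the regret of epoch $i$ is $O(i^2)$, $O(\sqrt{i2^i})$ or $O(2^{2i/3})$ when $\alpha$ is $0$, $1/2$ or $2/3$. Summing over $i\le\log_2(K+1)$ gives the theorem.
\end{proof}

\begin{lem}[Plug-in policy]\label{lem:plugin}
There is $\bar\gamma>0$ such that $\gap_\theta(\pi^\gamma_{\theta'})\le C\err(\theta,\theta')$ for all $\theta,\theta'\in U$ and $\gamma\le\bar\gamma$.
\end{lem}
\begin{proof}
Let $U'$ be a cube on which Lemma~\ref{lem:stage} holds, and put $\pi=\pi^\gamma_{\theta'}$. At each state, $\|\pi(s)-\pi_\theta(s)\|_1\le C\|\theta-\theta'\|+2\gamma$. By backward induction,
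\[
\|V^*_\theta-V^\pi_\theta\|_\infty\le H^2(C\|\theta-\theta'\|+2\gamma).
\]
We absorb the loss at non-critical states into their rewards. Define
\[
b(s)=\max_pT^\theta_s(p,V^\pi_\theta)-V^\pi_\theta(s),\qquad\bar\theta=\theta-\sum_{s\notin\gC}b(s)\one_s.
\]
Since $0\le b(s)\le V^*_\theta(s)-V^\pi_\theta(s)$, we have $\bar\theta\in U'$ if $U$ and $\bar\gamma$ are small. The instances $\theta$ and $\bar\theta$ differ only at non-critical states, so Lemma~\ref{lem:idle} gives
\begin{equation}\label{eq:same}
V^*_{\bar\theta}(s_0)=V^*_\theta(s_0),\qquad\err(\bar\theta,\theta')=\err(\theta,\theta').
\end{equation}

Let $\epsilon_h=\max_{s\in\gS_h}(V^*_{\bar\theta}(s)-V^\pi_\theta(s))$ and $\epsilon_{H+1}=0$. For non-critical $s\in\gS_h$ the terms $b(s)$ cancel:
\[
V^*_{\bar\theta}(s)-V^\pi_\theta(s)=\max_pT^\theta_s(p,V^*_{\bar\theta})-\max_pT^\theta_s(p,V^\pi_\theta)\le\epsilon_{h+1}.
\]
For critical $s\in\gS_h$ we have $T^{\bar\theta}_s=T^\theta_s$ and $\pi(s)=\pi_{\theta'}(s)$. Lemma~\ref{lem:stage}(c) then gives
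\[
V^*_{\bar\theta}(s)-V^\pi_\theta(s)=\ell_{\bar\theta}(s,\pi(s))+T^\theta_s(\pi(s),V^*_{\bar\theta})-T^\theta_s(\pi(s),V^\pi_\theta)\le C\err(\bar\theta,\theta')+\epsilon_{h+1}.
\]
Thus $\epsilon_1\le CH\err(\bar\theta,\theta')$, and \eqref{eq:same} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
\begin{proof}[Proof of Theorem \ref{thm:low}]
Suppose $\alpha=\alpha(\theta^0)>0$, and let $j$ be a coordinate that attains it. Let $N_j$ be the number of visits to its pair in the first $K$ episodes. For $0<\epsilon\le1$, put
\[
B_K(\epsilon)=\{\theta\in U:\Reg_\theta(K)\le\epsilon K^\alpha\}.
\]
We always have $N_j\le K$. If $j$ is costly, Lemma~\ref{lem:sep}(a) gives $\E_\theta N_j\le CK^\alpha$ on $B_K(\epsilon)$. Lemma~\ref{lem:vol} now yields
\[
\vol B_K(\epsilon)\le\begin{cases}
CK^{1/2}\cdot\epsilon K^{-1/2},&j\text{ sharp and free},\\
CK^{1/3}\cdot\epsilon K^{-1/3},&j\text{ sharp and costly},\\
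CK^{1/4}\cdot(\epsilon K^{-1/2})^{1/2},&j\text{ curved and costly}.
\end{cases}
\]
In all cases $\vol B_K(\epsilon)\le C\sqrt\epsilon$, even if the algorithm knows $K$ and $U$. Choosing $\epsilon$ with $C\sqrt\epsilon<\vol U$ proves the last statement of the theorem.

Now fix an algorithm that is not given $K$. If $\Reg_\theta(K)/K^\alpha\to0$, then $\theta\in\liminf_KB_K(\epsilon)$ for every $\epsilon$. By Fatou's lemma such $\theta$ form a null set. Also $\sum_i\vol B_{2^i}(i^{-3})<\infty$. By the Borel--Cantelli lemma, almost every $\theta\in U$ has $\Reg_\theta(2^i)>2^{i\alpha}/i^3$ for all large $i$. Regret is nondecreasing in $K$, so $\Reg_\theta(K)=\Omega(K^\alpha/\log^3K)$. Countably many cubes $U$ cover the regular instances with positive exponent, and Lemma~\ref{lem:generic} finishes the proof.
\end{proof}

\begin{lem}[Volume of instances with low regret]\label{lem:vol}
Let $j$ be non-idle. For every algorithm and all $x,n\ge0$, the set $B=\{\theta\in U:\Reg_\theta(K)\le x,\ \E_\theta N_j\le n\}$ satisfies
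\[
\vol B\le C\sqrt{1+n}\,(x/K)^{1/m_j}.
\]
\end{lem}
\begin{proof}
Let $\theta$ and $\theta'=\theta+\delta e_j$ belong to $B$. Let $\mathbb P_\theta,\mathbb P_{\theta'}$ be the laws of the first $K$ policies and trajectories. On $U$, all positive outcome probabilities are bounded away from zero. The chain rule for relative entropy therefore gives
\[
\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\le C\delta^2\,\E_\theta N_j\le C\delta^2n.
\]
Put $\lambda=c/\sqrt{1+n}$ with $c$ small. If $|\delta|\le\lambda$, Pinsker's inequality shows that $\mathbb P_\theta\wedge\mathbb P_{\theta'}$ has mass at least $1/2$. By Lemma~\ref{lem:sep}(b),
\[
2x\ge\int\sum_{k=1}^K\big(\gap_\theta(\pi_k)+\gap_{\theta'}(\pi_k)\big)\,d(\mathbb P_\theta\wedge\mathbb P_{\theta'})\ge cK|\delta|^{m_j}.
\]
So $B$ meets each segment of length at most $\lambda$ parallel to $e_j$ in a set of diameter at most $C(x/K)^{1/m_j}$. A line in that direction meets $U$ in a union of at most $C\sqrt{1+n}$ such segments. Fubini's theorem gives the bound.
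\end{proof}

\begin{lem}[Exploration cost and separation]\label{lem:sep}
For every policy $\pi$ and every $\theta\in U$, the following hold.
\begin{enumerate}
\item[(a)] The probability that $\pi$ visits a costly pair in the nominal model is at most $C\gap_\theta(\pi)$.
\item[(b)] If $j$ is non-idle and $\theta'=\theta+\delta e_j\in U$, then $\gap_\theta(\pi)+\gap_{\theta'}(\pi)\ge c|\delta|^{m_j}$.
\end{enumerate}
\end{lem}
\begin{proof}
We first show that
\begin{equation}\label{eq:gaploss}
\gap_\theta(\pi)\ge c\,\ell_\theta(s,\pi(s))\qquad\text{for all }s\in\gC.
\end{equation}
Let $t=\ell_\theta(s,\pi(s))$. Then $V^\pi_\theta(s)\le T^\theta_s(\pi(s),V^*_\theta)=V^*_\theta(s)-t$. Hence $V^\pi_\theta\le V^*_{\theta-t\one_s}$ on the layer of $s$, and by backward induction also at $s_0$. The function $\tau\mapsto V^*_{\theta-\tau\one_s}(s_0)$ is nonincreasing, and on $[0,t_0]$ its derivative is $-q_{\theta-\tau\one_s}(s)\le-c$. So $\gap_\theta(\pi)\ge c\min\{t,t_0\}\ge ct_0t/H$, which proves \eqref{eq:gaploss}.

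(a) Let $s\in\gC$ and $\pi_\theta(a\mid s)=0$. This probability vanishes on all of $U^+$, so row $a$ of the symmetric matrix $W_\theta(s)$ is zero and $e_a\in\ker W_\theta(s)$. Lemma~\ref{lem:stage}(b) and \eqref{eq:gaploss} give
\[
\pi(a\mid s)\le\|\Pi_\theta(s)(\pi(s)-\pi_\theta(s))\|\le C\gap_\theta(\pi).
\]
A nominal trajectory that uses no such pair $(s,a)$ has positive probability under $\pi^1_\theta$, and so contains only free pairs. A union bound proves (a).

(b) Choose $s\in\gC$ at which $j$ meets the definition of sharp or curved. Write $p=\pi(s)$, $w=\pi_\theta(s)$ and $w'=\pi_{\theta'}(s)$, and put $L=\ell_\theta(s,p)+\ell_{\theta'}(s,p)$. By \eqref{eq:gaploss} it suffices to show $L\ge c|\delta|^{m_j}$. We have $w'-w=\delta\int_0^1\partial_j\pi_{\theta+t\delta e_j}(s)\,dt$. For small $U$, continuity gives $\|w'-w\|\ge c|\delta|$. Lemma~\ref{lem:stage}(a) then gives $L\ge c\delta^2$, which settles the curved case.

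In the sharp case, continuity also gives $\|\Pi_\theta(s)(w'-w)\|\ge c|\delta|$. The projection is Lipschitz in $\theta$, because $W_\theta(s)$ is $C^1$ and has constant rank. By Lemma~\ref{lem:stage}(a) and (b),
\begin{align*}
c|\delta|&\le\|\Pi_\theta(s)(p-w)\|+\|\Pi_{\theta'}(s)(p-w')\|+C|\delta|\,\|p-w'\|\\
&\le L/t_0+C\delta^2+C\|p-w'\|^2\le CL+C\delta^2.
\end{align*}
For small $U$ the last term is at most $c|\delta|/2$, so $L\ge c|\delta|$.
\end{proof}

\section{Proof of Theorem \ref{thm:sets}}\label{app:sets}
We work at a regular instance. In the last layer $T^\theta_s$ is linear in $p$, so the argument for (i) shows that $\pi_\theta(s)$ is deterministic and locally constant there.

\begin{proof}[Proof of (i)]
The function $T^\theta_s(\cdot,V^*_\theta)$ is linear, so its unique maximizer is a vertex of the simplex. Being continuous in $\theta$, this maximizer is locally constant. Every coordinate is therefore idle.
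\end{proof}

\begin{proof}[Proof of (ii)]
We first check that $\pi_\theta$ visits every critical state under $P^o$. This is clear if $P^o>0$. Under the other hypothesis, suppose $\pi_\theta$ does not visit $s$ under $P^o$. Then it does not visit $s$ under any admissible kernel. Lowering the rewards at $s$ leaves the robust value of this policy unchanged, and hence also the optimal value. So $q_\theta(s)=0$.

It follows that a costly pair $(s,a)$ has $s\notin\gC$ or $\pi_\theta(a\mid s)=0$. In the first case its coordinates are idle by Lemma~\ref{lem:idle}. In the second, $V^*_\theta(s)=\max_{p:\,p_a=0}T^\theta_s(p,V^*_\theta)$ throughout $U^+$. When $p_a=0$, the adversary loses nothing by choosing $P_a=P^o_a$, which uses no budget. Thus this maximum involves neither $r(s,a)$ nor $P^o_a$. The same is then true of $V^*_\theta(s_0)$, and Lemma~\ref{lem:idle} applies again.
\end{proof}

\begin{proof}[Proof of (iii)]
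Fix $s$ outside the last layer. Let $v=V^*_\theta$, let $p=\pi_\theta(s)$, and let $I$ be the support of $p$. We claim that for $a\in I$, the number $P_av$ is the same for all minimizers $P$ in $T^\theta_s(p,v)$. Suppose two minimizers have $P_av<P'_av$. Their midpoint is also a minimizer, and by strict convexity it uses strictly less than the full budget. Moving its row $a$ slightly toward $P_a$ keeps it feasible and lowers the objective, a contradiction.

Let $Z$ be the space of vectors supported on $I$ with sum zero. By the claim and Danskin's theorem, the directional derivative of $T^\theta_s(\cdot,v)$ at $p$ is linear on $Z$. It vanishes there because $p$ is a maximizer. So $\ell_\theta(s,p+tz)=o(t)$ for $z\in Z$, and Lemma~\ref{lem:stage}(b) forces $\Pi_\theta(s)z=0$. The support $I$ is locally constant, so $\partial_j\pi_\theta(s)\in Z$ for every $j$. Hence no coordinate is sharp. If (ii) also applies, all non-idle coordinates are curved and free, and $\alpha=0$.
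\end{proof}

\begin{proof}[Proof of (iv)]
Put $\beta=A\rho/2$. Fix $s$ outside the last layer, write $r_a=r(s,a)$, and let $v$ be $V^*_\theta$ on the next layer. Adding $t\one_y$ to $\theta$ raises $v(y)$ by $t$ and changes no other entry of $v$. So for almost every instance the entries of $v$ are distinct. Let $z$ be the state that minimizes $v$.

Following \citet{ho}, define for $u\ge v(z)$
\[
\phi_a(u)=\min\{\tfrac12\|P_a-P^o_a\|_1:P_av\le u\}.
\]
The minimum is attained by moving mass to $z$ from the other states in decreasing order of value. Thus $\phi_a$ is continuous and piecewise linear. It is zero for $u\ge P^o_av$, and it has slope $-1/(v(y)-v(z))$ on the interval where mass is being taken from $y$. We count $v(z)$ among its breakpoints. No breakpoint depends on $r(s,\cdot)$. By the minimax theorem,
\[
V^*_\theta(s)=\min_{P\in\gP(s)}\max_a(r_a+P_av)=\min\Big\{u\ge v(z)+\max_ar_a:\ \sum_a\phi_a(u-r_a)\le\beta\Big\}.
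\]
All these quantities are semialgebraic in $\theta$. Hence almost every instance has a neighborhood on which the order of the entries of $v$ is constant, and so is the position of each $V^*_\theta(s)-r_a$ relative to the breakpoints of $\phi_a$.

If $V^*_\theta(s)-r_a$ equals a breakpoint on this neighborhood, then differentiating in $r(s,\cdot)$ gives $\pi_\theta(s)=e_a$. If this happens for no $a$, then $\sum_a\phi_a(V^*_\theta(s)-r_a)=\beta>0$, and differentiating gives $\pi_\theta(a\mid s)=\phi'_a/\sum_b\phi'_b$. On the support of $\pi_\theta(s)$ this reads
\begin{equation}\label{eq:l1}
\pi_\theta(a\mid s)\propto\frac1{v(y_a)-v(z)},
\end{equation}
where $y_a$ is the locally constant state from which row $a$ is losing its last unit of mass.

In both cases $\pi_\theta(s)$ is locally independent of $r(s,\cdot)$. So $W_\theta(s)=0$, the projection $\Pi_\theta(s)$ is the identity, and no coordinate is curved. If $\pi_\theta(s)=e_a$, or if all $y_a$ coincide, then $\pi_\theta(s)$ is uniform on its support and locally constant. If $y_a\ne y_b$, then it is not uniform, and raising the rewards at $y_a$ changes $\pi_\theta(a\mid s)/\pi_\theta(b\mid s)$ to first order. When $s$ is critical this gives a sharp coordinate, so $\alpha\ge1/2$.

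Finally, if all entries of $P^o$ exceed $\beta$, no row can lose all its mass on the state that maximizes $v$. Every $y_a$ is then that state, and $\alpha=0$.
\end{proof}

\section{Proof of Claim \ref{claim}}\label{app:claim}
Let $\beta=3\rho/2<1$, and write
\[
r_a=r(s_0,a),\qquad v_a=\max_br(x_a,b),\qquad g_a=v_a-v_3,\qquad Q_a=r_a+v_a.
\]
Consider the open set of rewards for which each $v_a$ is attained by a single action and
\[
0<g_1<g_2<2g_1,\qquad r_3<r_1,\qquad|Q_1-Q_2|<\beta g_1.
\]
It is nonempty: take $(r_1,r_2,r_3)=(\frac12,\frac12,\frac14)$ and $v=(\frac34,\frac34+\frac\beta8,\frac14)$. Write $T(p)=T^\theta_{s_0}(p,v)$. By Theorem~\ref{thm:low}, it suffices to compute $\alpha$ almost everywhere.

\begin{proof}[Proof of (a)]
The adversary moves mass $\beta$ to $x_3$ in the row where this does the most harm, so
\[
T(p)=\sum_ap_aQ_a-\beta\max\{p_1g_1,p_2g_2\}.
\]
Moving weight from action 3 to action 1 increases $T$ at rate at least $r_1-r_3+(1-\beta)g_1>0$. On the edge $p_3=0$, the slope in $p_1$ is $Q_1-Q_2+\beta g_2>0$ where $p_1g_1<p_2g_2$. It is $Q_1-Q_2-\beta g_1<0$ where $p_1g_1>p_2g_2$. The unique maximizer is therefore
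\[
p^*=\frac{(g_2,g_1,0)}{g_1+g_2},\qquad\text{and}\qquad\frac{\partial p_1^*}{\partial v_3}=\frac{g_2-g_1}{(g_1+g_2)^2}\ne0.
\]
Since $p^*$ does not depend on $r(s_0,\cdot)$, we have $W_\theta(s_0)=0$. So the largest reward at $x_3$ is a sharp coordinate. It is costly because $s_0$ is critical and $p^*_3=0$. Hence $\alpha=2/3$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $P^o>0$ close to the deterministic kernel, with $P^o(x_a\mid s_0,a)>\beta$ for all $a$ and $\epsilon=P^o(x_2\mid s_0,1)<\beta$. Moving mass from $x_b$ to $x_3$ in row $a$ lowers the value at rate $p_ag_b$. For $p$ near $p^*$, the largest rate is $p_1g_2$, and the next two are $p_1g_1$ and $p_2g_2$. Thus near $p^*$,
\[
T(p)=\sum_ap_a(r_a+P^o_av)-\epsilon p_1g_2-(\beta-\epsilon)\max\{p_1g_1,p_2g_2\}.
\]
In (a), $p^*$ is the unique maximizer of a piecewise linear concave function. Its directional derivatives at $p^*$ in feasible unit directions are therefore at most $-c$. They remain negative under small changes of the kernel and rewards, so $p^*$ is still the maximizer on an open set of instances with $P^o>0$. It is not uniform on its support. Theorem~\ref{thm:sets}(ii) and (iv) give $\alpha=1/2$.
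\end{proof}

\paragraph{The remaining entries of Table~\ref{tab}}
For any kernel and uncertainty set on these states, suppose $r_1-\max\{r_2,r_3\}>\max_av_a-\min_av_a$. Then action 1 is strictly dominant and $\alpha=0$.

For the squared $\ell_2$ ball, use the instances of (a). In row $a\in\{1,2\}$, suppose the adversary moves mass $y$ to $x_3$ and mass $y'$ to the remaining state. This lowers the row's value by at most $g_a(y+y'/2)$ and uses budget at least $2(y+y'/2)^2$. Both bounds are equalities when $y'=0$. By the Cauchy--Schwarz inequality,
\[
T(p)=\sum_ap_aQ_a-\sqrt{\beta(p_1^2g_1^2+p_2^2g_2^2)}.
\]
As before, action 3 is not used. When $Q_1=Q_2$, the maximizer is proportional to $(g_2^2,g_1^2,0)$, which has a nonzero derivative in $v_3$. The second derivative of $T$ along the edge is negative, so by the implicit function theorem this derivative is nonzero on an open set. There a costly coordinate is non-idle, and Theorem~\ref{thm:sets}(iii) gives $\alpha=1/2$.

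\section{Auxiliary lemmas}\label{app:aux}
\begin{lem}[Genericity]\label{lem:generic}
For a tame uncertainty set, the regular instances form an open subset of $\Theta_G$ whose complement is null.
\end{lem}
\begin{proof}
The real exponential field is o-minimal \citep{wilkie}. We use two consequences of $C^3$ cell decomposition in o-minimal structures \citep[Section 4]{dries}. A definable function on an open subset of $\R^d$ is $C^3$ outside a relatively closed definable null set. The boundary of a definable subset of $\R^d$ is null.

By the Bellman equation, each $V^*_\theta(s)$ is definable. On the open set where all these functions are $C^3$, their derivatives and the projections $\Pi_\theta(s)$ are definable as well. Remove the boundaries of the sets $\{\operatorname{rank}W_\theta(s)=k\}$ and of the zero sets in Definition~\ref{def:reg}. There are finitely many such sets, and every remaining point is regular. Openness is immediate from the definition.
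\end{proof}

\begin{lem}[Idle coordinates]\label{lem:idle}
If $\partial_jV^*_\theta(s_0)=0$ on $U^+$, then $j$ is idle. Every coordinate of a non-critical state satisfies this hypothesis.
\end{lem}
\begin{proof}
Changing a coordinate $j$ of state $s$ changes $V^*_\theta(s)$ by some amount $t$, and changes no other value in that layer. Its effect on $V^*_\theta(s_0)$ is the same as that of adding $t\one_s$. Hence
\[
\partial_jV^*_\theta(s_0)=q_\theta(s)\,\partial_jV^*_\theta(s).
\]
This proves the second statement. It also shows that $\nabla_sV^*_\theta(s_0)=q_\theta(s)\pi_\theta(s)$ for every $s$. If $V^*_\theta(s_0)$ does not depend on some coordinate, neither does this gradient. For critical $s$, neither does its normalization $\pi_\theta(s)$.
\end{proof}

\begin{lem}[One-step loss]\label{lem:stage}
For all $\theta,\theta'\in U$, all states $s$ and all $p\in\Delta(\gA)$, the following hold.
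\begin{enumerate}
\item[(a)] $\ell_\theta(s,p)\ge c\|p-\pi_\theta(s)\|^2$.
\item[(b)] $\ell_\theta(s,p)\ge t_0\|\Pi_\theta(s)(p-\pi_\theta(s))\|$.
\item[(c)] If $s\in\gC$, then $\ell_\theta(s,\pi_{\theta'}(s))\le C\err(\theta,\theta')$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $B=\{\xi\in\R^A:\|\xi\|<2t_0\}$, so that $\theta+E_sB\subseteq U^+$. On $B$ define
\[
u(\xi)=V^*_{\theta+E_s\xi}(s)=\max_{p'}\{T^\theta_s(p',V^*_\theta)+\langle p',\xi\rangle\}.
\]
This function is convex and $C^3$, and $\nabla u(\xi)=\pi_{\theta+E_s\xi}(s)$. Its Hessian has constant rank and norm at most some $M\ge1$ independent of $\theta$. By the definition of $u$,
\begin{equation}\label{eq:fenchel}
\ell_\theta(s,p)\ge\langle p,\xi\rangle-u(\xi)+u(0),\qquad\text{with equality if }p=\nabla u(\xi).
\end{equation}

(a) Taylor's theorem gives $u(\xi)-u(0)\le\langle\pi_\theta(s),\xi\rangle+M\|\xi\|^2/2$. Take $\xi=\eta(p-\pi_\theta(s))$ with $\eta=\min\{t_0,1/M\}$. Then \eqref{eq:fenchel} gives $\ell_\theta(s,p)\ge\frac\eta2\|p-\pi_\theta(s)\|^2$.

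(b) Let $L=\{\xi\in B:\nabla u(\xi)=\nabla u(0)\}$. This is the set of minimizers of the convex function $u(\xi)-\langle\nabla u(0),\xi\rangle$, so it is convex. By the constant rank theorem it is also a submanifold of dimension $\dim\ker W_\theta(s)$, with tangent space $\ker W_\theta(s)$ at $0$. By convexity every $\xi\in L$ is tangent to $L$ at $0$, so $L\subseteq B\cap\ker W_\theta(s)$.

The dimensions agree, so $L$ is open in this connected set. It is also closed in it, and therefore equals it. Consequently $u(\xi)-u(0)=\langle\pi_\theta(s),\xi\rangle$ for all $\xi\in B\cap\ker W_\theta(s)$. Maximizing \eqref{eq:fenchel} over such $\xi$ with $\|\xi\|\le t_0$ proves (b).

(c) Let $\zeta$ agree with $\theta'-\theta$ in the curved coordinates and be zero in the others. Idle coordinates do not affect $\pi_\theta(s)$ on the cube, so
\[
\|\pi_{\theta'}(s)-\pi_{\theta+\zeta}(s)\|_1\le C\sum_{j\text{ sharp}}|\theta_j-\theta'_j|.
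\]
Since $\ell_\theta(s,\cdot)$ is Lipschitz, it remains to show that $\ell_\theta(s,\pi_{\theta+\zeta}(s))\le C\|\zeta\|^2$.

We do this by exchanging $\zeta$ for a change of the rewards at $s$. Write $\partial_\zeta=\sum_j\zeta_j\partial_j$. The pseudoinverse $W_\psi(s)^\dagger$ is $C^1$ in the instance $\psi$, because the rank is constant. Solve
\[
\xi(0)=0,\qquad\dot\xi(t)=W_{\psi(t)}(s)^\dagger\,\partial_\zeta\pi_{\psi(t)}(s),\qquad\psi(t)=\theta+(1-t)\zeta+E_s\xi(t).
\]
While $\psi(t)\in U^+$ we have $\|\dot\xi\|\le C\|\zeta\|$, with $C$ determined by $U^+$. For small $U$ the solution therefore exists on $[0,1]$ and stays in $B$. Along it,
\[
\frac d{dt}\pi_{\psi(t)}(s)=-\partial_\zeta\pi_{\psi(t)}(s)+W_{\psi(t)}(s)\dot\xi(t)=-\Pi_{\psi(t)}(s)\,\partial_\zeta\pi_{\psi(t)}(s)=0,
\]
because $s$ is critical and $\zeta$ has no sharp component. With $\xi=\xi(1)$ we get $\pi_{\theta+\zeta}(s)=\nabla u(\xi)$ and $\|\xi\|\le C\|\zeta\|$. The equality case of \eqref{eq:fenchel} and Taylor's theorem give
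\[
\ell_\theta(s,\pi_{\theta+\zeta}(s))=u(0)-u(\xi)+\langle\nabla u(\xi),\xi\rangle\le\tfrac M2\|\xi\|^2\le C\|\zeta\|^2.\qedhere
\]
\end{proof}

\end{document}
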